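\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\spt}{\operatorname{spt}}

\begin{document}
\title{A sharp condition for multi-marginal optimal plans\\ to lie on finitely many graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many graphs over the first variable are needed to carry the solutions of a Monge--Kantorovich problem with $n\ge3$ marginals. For an open and dense set of smooth costs on compact domains we prove a dichotomy, decided by a pointwise condition on the mixed second derivatives. Either a fixed finite number of graphs suffices whenever the first marginal vanishes on Lipschitz hypersurfaces, or one such problem has a unique solution which charges no graph at all. Our condition describes exactly the interior of the class of $m$-twisted costs, and of the class of costs with the generalized twist property. It is weaker than the signature condition from which Moameni and Pass obtained countably many graphs. For the Coulomb cost on the line we lower their bound of $n!-(n-1)!$ graphs to $(n-1)!$, which answers their question about its sharpness, and we construct unique solutions that need exactly $(n-1)!$ graphs.
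\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be smooth manifolds of the same dimension $d$, with product $X$, and let $\mu_i$ be a Borel probability measure on $X_i$. Write $\Pi(\mu_1,\dots,\mu_n)$ for the probability measures on $X$ with these marginals. For a cost $c$ on $X$, the multi-marginal Monge--Kantorovich problem is
\[
\inf\Big\{I_c(\gamma):=\int_X c\,d\gamma\ ;\ \gamma\in\Pi(\mu_1,\dots,\mu_n)\Big\}.\tag{MK}
\]
We are interested in the number of graphs over $x_1$ needed to carry a minimizer.

For $n=2$ and absolutely continuous $\mu_1$, one graph suffices under the classical twist condition. Moameni \cite{Mo1} relaxed this condition so as to allow several graphs. Champion and De Pascale \cite{CD} showed that the graph structure can be read off from $c$-monotonicity, without duality.

For $n\ge3$, one graph suffices under the twist on splitting sets of Kim and Pass \cite{KP}; see \cite{PV} for a refinement when several marginals are absolutely continuous. The $m$-twist condition on splitting sets gives $m$ graphs, and the generalized twist condition gives countably many (\cite{Mo2}, \cite[Theorem 3.1]{MP}). These are sufficient conditions, and they quantify over all splitting sets. Moameni and Pass \cite{MP} supplied a criterion that can be checked: on compact domains, the generalized twist holds if the off-diagonal part of the Hessian of $c$ has signature $(nd-d,d,0)$. In the other direction, particular costs are known to admit solutions of high dimension \cite{P1,P2}, or no solution on a single graph \cite{GKR}. The latter was recently shown for the three-marginal Coulomb cost in dimension $d\ge2$, even with equal marginals \cite{OAI}.

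Our main result, Theorem \ref{main}, locates the border between these behaviours. We call certain tangent vectors \emph{branching directions}; they are defined by one linear equation and finitely many quadratic inequalities. If there are none on a compact domain, then $c$ is $m$-twisted for a finite $m$, and $m$ graphs carry all solutions. This weakens the hypothesis of the criterion in \cite{MP}, and replaces its countable family by a finite one whose size does not depend on the marginals. If instead there is a strict branching direction at a single point, then there are unique solutions on any prescribed number of graphs, and unique solutions which charge no graph. The two cases cover an open and dense set of costs. Hence the absence of branching directions is necessary and sufficient for either twist condition, or either of the resulting conclusions, to hold in a neighbourhood of a given cost (Corollary \ref{equiv}). We do not classify the remaining nowhere dense set of costs.

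We also find the exact number of graphs for the Coulomb cost on the line. For equal marginals, Colombo, De Pascale and Di Marino \cite{CDD} found an optimal map, whose symmetrization lies on $(n-1)!$ graphs. For arbitrary marginals, Moameni and Pass proved the bound $n!-(n-1)!$ and asked whether it is attained. We show that it is not when $n\ge 3$: the right number is $(n-1)!$, for every non-atomic $\mu_1$. Moreover, in contrast with the case of equal marginals, there may be no solution on fewer graphs.

Section 2 collects definitions and two lemmas. Section 3 states the results and proves the upper bounds and the density assertion. Section 4 constructs the unique solutions which make the results sharp.

\section{Definitions and preliminaries}

We write $\pi_i$ for the projection onto $X_i$, $\I=\{2,\dots,n\}$, $D_ic=D_{x_i}c$ and $D_{ij}c=D^2_{x_ix_j}c$. A \emph{graph} is the graph of a Borel map $X_1\to X_2\times\dots\times X_n$. We call $\mu_1$ \emph{regular} if it vanishes on Lipschitz hypersurfaces, that is, on sets which in some chart lie in the graph of a Lipschitz function of $d-1$ variables. Absolutely continuous measures are regular. For $d=1$, regular means non-atomic.

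\begin{definition}[\cite{KP,Mo2,MP}]
A set $S$ is a \emph{splitting set} if there are Borel functions $u_i$ with values in $[-\infty,\infty)$ such that $\sum_iu_i(x_i)\le c(x)$ everywhere, with equality on $S$. The cost is \emph{$m$-twisted} on splitting sets if the map $x\mapsto(x_1,D_1c(x))$ is at most $m$-to-one on every splitting set. It has the \emph{generalized twist} property if this map is finite-to-one on every splitting set.
\end{definition}

A set $S$ is \emph{$c$-monotone} if $c(x)+c(x')\le c(z)+c(z')$ whenever $x,x'\in S$ and $z,z'$ are obtained by exchanging some of the coordinates of $x$ with the corresponding ones of $x'$. Splitting sets are $c$-monotone. For a continuous cost on a compact product, every optimal plan is concentrated on a Borel splitting set \cite{Ke}.

We shall also use the Lusin--Novikov theorem \cite[Theorem 18.10]{Kec}. A Borel subset of $X$ whose fibres over $X_1$ are countable is covered by countably many graphs, and by $m$ graphs if each fibre has at most $m$ points.

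\begin{lemma}\label{carrier}
Let $c:X\to(-\infty,\infty]$ be continuous, and bounded below on $\prod_i\spt\mu_i$. If the value of {\rm(MK)} is finite, there is a Borel $c$-monotone set $\Gamma\subset\{c<\infty\}\cap\prod_i\spt\mu_i$ which carries every optimal plan.
\end{lemma}

\begin{proof}
Take a weakly dense sequence $(\gamma_k)_{k\ge1}$ in the set of optimal plans. Then $\bar\gamma=\sum2^{-k}\gamma_k$ is optimal, and the closed set $\spt\bar\gamma$ carries every optimal plan. Put $\Gamma=\spt\bar\gamma\cap\{c<\infty\}$.

Monotonicity is standard (cf.\ \cite{P1}). If an exchange strictly lowers the cost of $x,x'\in\Gamma$, it does so on neighbourhoods $U,U'$ of these points. Remove from $\bar\gamma$ a small multiple of its normalized restrictions to $U$ and $U'$, couple these independently, perform the exchange, and put the result back. This keeps the marginals and lowers the cost, which is impossible.
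\end{proof}

The next lemma, in the spirit of \cite{CD}, replaces the differentiability of a Kantorovich potential.

\begin{lemma}\label{force}
Let $c\in C^1(X)$ and let $\Gamma$ be $c$-monotone. For all $t\in X_1$ outside countably many Lipschitz hypersurfaces, $D_1c$ is constant on $\Gamma\cap\{x_1=t\}$.
\end{lemma}

\begin{proof}
Let $Z$ be the set of triples $(t,y,y')$ with $(t,y),(t,y')\in\Gamma$ and $D_1c(t,y)\ne D_1c(t,y')$. Fix one triple, work in a chart, and let $q\neq0$ be the corresponding difference of derivatives. If $(t,y,y'),(s,z,z')\in Z$ are close enough to it, monotonicity for $(t,y)$ and $(s,z')$ gives
\[
0\le[c(s,y)-c(t,y)]-[c(s,z')-c(t,z')]\le q\cdot(s-t)+\tfrac12|q||s-t|.
\]
The pair $(t,y'),(s,z)$ gives the same inequality with $-q$. Thus $|q\cdot(s-t)|\le\frac12|q||s-t|$, and a neighbourhood of our triple in $Z$ projects into a Lipschitz graph over $q^\perp$. Countably many such neighbourhoods cover $Z$.
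\end{proof}

We now introduce our condition. Let $c$ be $C^2$ near $x$. For $v=(v_i)_{i\in\I}$ with $v_i\in T_{x_i}X_i$, and for $P\subset\I$, set
\[
L(v)=\sum_{j\in\I}D_{1j}c(x)\,v_j,\qquad
Q_P(v)=\sum_{i\in P,\ j\in\I\setminus P}v_i\cdot D_{ij}c(x)\,v_j .
\]
These expressions do not depend on the charts. Up to a factor $2$, the $Q_P$ are the forms attached to partitions by Pass \cite{P1}, restricted to vectors whose first component is zero.

\begin{definition}
A vector $v\ne0$ is a \emph{branching direction} at $x$ if
\[
L(v)=0\qquad\text{and}\qquad Q_P(v)\le0\quad\text{for all }P\subset\I .
\]
For $n\ge3$, it is \emph{strict} if in addition $Q_P(v)<0$ whenever $\emptyset\ne P\ne\I$, and all the blocks $D_{ij}c(x)$, $1\le i<j\le n$, are invertible.
\end{definition}

Taking $P=\{i\}$ shows that every component of a strict branching direction is nonzero.

\section{Solutions on finitely many graphs}

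Fix nonempty compact sets $K_i\subset X_i$, each the closure of its interior, and let $K=\prod_iK_i$. In Theorem \ref{main} and Corollary \ref{equiv}, marginals are supported in the $K_i$, and splitting sets are those of $c|_K$. We give $C^r(X)$ the topology of $C^r$ convergence on compact sets. Define
\begin{align*}
\mathcal F&=\{c\in C^2(X):\ \text{no point of $K$ has a branching direction}\},\\
\mathcal U&=\{c\in C^2(X):\ \text{some interior point of $K$ has a strict branching direction}\}.
\end{align*}

\begin{theorem}\label{main}
Let $n\ge3$.
\begin{enumerate}
\item If $c\in\mathcal F$, there are $m\in\mathbb N$ and a $C^2$ neighbourhood of $c$ in which every cost is $m$-twisted on splitting sets. For each of these costs, and all marginals with $\mu_1$ regular, there are $m$ graphs whose union carries every optimal plan.
\item If $c\in\mathcal U$, then:
\begin{enumerate}
\item for every $m$ there are absolutely continuous marginals for which the optimal plan is unique, and its conditional measures given $x_1$ are uniform on exactly $m$ points;
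\item there are marginals, with $\mu_1$ regular, for which the optimal plan is unique and gives zero mass to every graph.
\end{enumerate}
\item The sets $\mathcal F$ and $\mathcal U$ are open in $C^2(X)$. For $2\le r\le\infty$, every $c\in C^r(X)\setminus\mathcal F$ is a $C^r$ limit of costs in $\mathcal U\cap C^r(X)$.
\end{enumerate}
\end{theorem}

We do not claim that $\mu_1$ is absolutely continuous in 2(b). Assertions 1 and 3 are proved in Subsection \ref{diff}. The proof of assertion 2 is longer and is postponed to Subsection \ref{many}.

\begin{corollary}\label{equiv}
Let $n\ge3$ and $2\le r\le\infty$. For each of the following properties, the interior in $C^r(X)$ of the set of costs having it is exactly $\mathcal F\cap C^r(X)$.
\begin{enumerate}
\item[(i)] The cost is $m$-twisted on splitting sets for some $m$.
\item[(ii)] The cost has the generalized twist property.
\item[(iii)] There is $m$ such that, for all absolutely continuous marginals, some optimal plan lies on $m$ graphs.
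\item[(iv)] Whenever $\mu_1$ is regular, some optimal plan lies on countably many graphs.
\end{enumerate}
The same holds with ``every optimal plan'' in {\rm(iii)} and {\rm(iv)}.
\end{corollary}

\begin{proof}
Costs in the open set $\mathcal F$ have all these properties. By assertion 3, it suffices to show that a cost in $\mathcal U$ has none. Assertion 2 rules out (iii) and (iv). Finally, (i) implies (ii), and (ii) implies (iv): apply Lemma \ref{force} and the Lusin--Novikov theorem to a Borel splitting set carrying an optimal plan.
\end{proof}

\subsection{The differential condition}\label{diff}

\begin{proof}[Proof of Theorem \ref{main}, assertion 1]
Fix a metric on $K$. We claim that there are $\rho>0$ and a neighbourhood of $c$ such that, for each $\tilde c$ in it, two distinct points of a $\tilde c$-monotone subset of $K$ with the same value of $(x_1,D_1\tilde c)$ are at distance at least $\rho$.

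Otherwise there are $c_k\to c$ and corresponding pairs of distinct points which, along a subsequence, converge to one point $x\in K$. In a product chart write them as $x^k$ and $x^k+h^k$. Then $h^k_1=0$, and we may assume $h^k/|h^k|\to(0,v)$ with $v\ne0$. Equality of the derivatives gives
\[
\int_0^1\sum_{j\in\I}D_{1j}c_k(x^k+sh^k)\,h_j^k\,ds=0,
\]
and so $L(v)=0$. Let $h_P$ denote the vector which agrees with $h$ in the coordinates in $P$ and vanishes in the others. By monotonicity,
\begin{align*}
0&\ge c_k(x^k)+c_k(x^k+h^k)-c_k(x^k+h^k_P)-c_k(x^k+h^k_{\I\setminus P})\\
&=\int_0^1\!\!\int_0^1\sum_{i\in P,\,j\in\I\setminus P}h_i^k\cdot D_{ij}c_k(x^k+sh_P^k+th^k_{\I\setminus P})\,h_j^k\,ds\,dt .
\end{align*}
Dividing by $|h^k|^2$ and passing to the limit gives $Q_P(v)\le0$. So $v$ is a branching direction, and this contradiction proves the claim.

Cover $K$ by $m$ sets of diameter less than $\rho$. Then $(x_1,D_1\tilde c)$ is at most $m$-to-one on every $\tilde c$-monotone subset of $K$, and in particular on splitting sets. Now let $\mu_1$ be regular, and take $\Gamma$ from Lemma \ref{carrier}. By Lemma \ref{force}, its fibres have at most $m$ points outside a Borel $\mu_1$-null set. The Lusin--Novikov theorem provides the $m$ graphs.
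\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, assertion 3]
A limit of unit branching directions, for convergent costs and points, is a branching direction. Since $K$ is compact, $\mathcal F$ is open.

A strict branching direction survives small changes of both the cost and the point: keep $v_3,\dots,v_n$ and set $v_2=-(D_{12}c)^{-1}\sum_{j\ge3}D_{1j}c\,v_j$. Hence $\mathcal U$ is open, and it contains every cost with a strict branching direction at some point of $K$.

Let $v$ be a branching direction for $c$ at $x\in K$, and put $A_{ij}=D_{ij}c(x)$ in a product chart. Adding $\chi(y)\sum_{i<j}(y_i-x_i)\cdot B_{ij}(y_j-x_j)$ to $c(y)$, with a fixed smooth cutoff $\chi$ equal to $1$ near $x$, replaces $A_{ij}$ by $A_{ij}+B_{ij}$. It therefore suffices to produce a strict direction by arbitrarily small changes of the blocks.

Let $J=\{i\in\I:v_i\ne0\}$. For $i\in J$ set $z_i=v_i/|v_i|$ and $v_i^\tau=v_i$. For $i\in\I\setminus J$ choose a unit vector $z_i$ with
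\[
z_i\cdot\sum_{j\in J}A_{ij}v_j\le0,
\]
and set $v_i^\tau=\tau z_i$, where $\tau>0$. Given $\delta>0$, replace $A_{ij}$ by $A_{ij}-\delta z_iz_j^T$ for distinct $i,j\in\I$. For $\emptyset\ne P\ne\I$, the new form takes at $v^\tau$ the value
\[
Q_P(v^\tau)-\delta\sum_{i\in P,\,j\in\I\setminus P}|v_i^\tau||v_j^\tau|.
\]
Let $\kappa=\min_{i\in J}|v_i|$. If both $P$ and $\I\setminus P$ meet $J$, this value is at most $-\delta\kappa^2+O(\tau)$. Otherwise we may assume by symmetry that $P\cap J=\emptyset$, and the choice of the $z_i$ bounds it by $-\delta\kappa\tau+O(\tau^2)$. So all these values are negative for small $\tau$.

Next, $L(v^\tau)=O(\tau)$. A change of size $O(\tau)$ in one block $A_{1j}$ with $j\in J$ makes the vectors $f_j=A_{1j}v_j^\tau$, $j\in\I$, sum to zero. Now fix $\delta$ and $\tau$. Since $|\I|\ge2$ and all $v_j^\tau\ne0$, a further arbitrarily small change of the $A_{1j}$ makes every $f_j$ nonzero and keeps their sum zero. The affine space $\{A:Av_j^\tau=f_j\}$ then contains an invertible matrix, so invertible matrices are dense in it. We can thus make each $A_{1j}$ invertible without changing $f_j$. Finally, the other blocks enter only strict inequalities, so they can be made invertible too.
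\end{proof}

To compare with \cite{MP}, let $g$ be the symmetric matrix with blocks $D_{ij}c$ off the diagonal and zero blocks on it. The dimension count in the next proof is the one used in \cite[Proposition 3.2]{MP}.

\begin{proposition}
Let $n\ge3$. If $g$ has $nd-d$ positive eigenvalues at every point of $K$, then $c\in\mathcal F$. The converse is false in general.
\end{proposition}

\begin{proof}
Suppose $v$ is a branching direction. Summing $Q_P(v)\le0$ over all $P$ gives $\sum_{i\ne j\in\I}v_i\cdot D_{ij}c\,v_j\le0$. Since $L(v)=0$, the form $g$ is nonpositive on $T_{x_1}X_1\oplus\R v$. This space has dimension $d+1$, so $g$ cannot be positive definite on a space of dimension $nd-d$.

For the second statement take $d=1$, $n=4$ and $c=-\sum_{i<j}a_{ij}x_ix_j$, with $a_{12}=a_{34}=3$ and the other $a_{ij}$ equal to $1$. If $v\ne0$ and $L(v)=0$, then $v$ has components of both signs, and $Q_P(v)>0$ for $P=\{i:v_i>0\}$. So $c\in\mathcal F$. However, the eigenvalues of $g$ are $-5,-1,3,3$.
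\end{proof}

\begin{example}
For $d\ge2$ and $n\ge3$, the Coulomb cost $\sum_{i<j}|x_i-x_j|^{-1}$ belongs to $\mathcal U$ on a suitable product of disjoint balls. Indeed, with $r_{ij}=|x_i-x_j|$, the block $D_{ij}c$ has eigenvalue $-2r_{ij}^{-3}$ along $x_i-x_j$ and $r_{ij}^{-3}$ on the orthogonal complement. Place $x_2,\dots,x_n$ in this order on a line, and let $e$ be a unit vector orthogonal to it. Put $v_2=e$ and $v_j=-\tau e$ for $j\ge3$. For nonempty $P$ not containing $2$, and small $\tau>0$,
\[
Q_P(v)=Q_{\I\setminus P}(v)=-\tau\sum_{j\in P}r_{2j}^{-3}+O(\tau^2)<0 .
\]
By the intermediate value theorem, some $x_1$ between $x_2$ and $x_3$ satisfies $r_{12}^{-3}=\tau\sum_{j\ge3}r_{1j}^{-3}$. This says that $L(v)=0$.
\end{example}

\subsection{Application: the Coulomb cost on the line}

For $d=1$ the picture is the opposite one, and the number of graphs can be computed. No compactness is needed.

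\begin{theorem}\label{coulomb}
Let $n\ge2$ and $c(x)=\sum_{i<j}|x_i-x_j|^{-1}$ on $\R^n$.
\begin{enumerate}
\item The cost is $(n-1)!$-twisted on splitting sets. If $\mu_1$ is non-atomic and the value of {\rm(MK)} is finite, there are $(n-1)!$ graphs whose union carries every optimal plan.
\item For every compactly supported $\mu_1$ there are $\mu_2,\dots,\mu_n$, each a finite average of translates of $\mu_1$, for which the optimal plan is unique, and its conditional measures given $x_1$ are uniform on exactly $(n-1)!$ points.
\end{enumerate}
\end{theorem}

The argument of \cite{MP} compares configurations in which the particles have the same linear order. We compare all configurations with the same \emph{cyclic} order. This combines the four-point inequalities behind \cite{CDD}, the exchange argument for submodular costs (see \cite{Ca}), and the device of lifting from the circle to its covering (see \cite{DSS}).

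Order $\mathbb L=\mathbb Z\times\R$ lexicographically, and let $T(k,s)=(k+1,s)$. Put $w(s)=1/s$, with $w(0)=\infty$, and $W((k,s),(k',s'))=w(|s-s'|)$.

\begin{lemma}\label{four}
If $\xi<\xi'\le\zeta<\zeta'\le T\xi$ in $\mathbb L$, then
\[
W(\xi,\zeta)+W(\xi',\zeta')<W(\xi,\zeta')+W(\xi',\zeta).
\]
\end{lemma}

\begin{proof}
Let $k$ be the integer coordinate of $\xi$. In the list $(\xi,\xi',\zeta,\zeta')$, move the entries with integer coordinate $k+1$ to the front. This is a cyclic rotation, after which the real coordinates satisfy $s_1\le s_2\le s_3\le s_4$. In all cases the left side equals $w(s_3-s_1)+w(s_4-s_2)$.

If the new list begins with $\xi$ or $\zeta$, then $s_1<s_2$, $s_3<s_4$, and the right side is $w(s_4-s_1)+w(s_3-s_2)$. The inequality holds because $w$ is strictly convex. If it begins with $\xi'$ or $\zeta'$, then $s_2<s_3$ and the right side is $w(s_2-s_1)+w(s_4-s_3)$. The inequality holds because $w$ is strictly decreasing.
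\end{proof}

Lift $x\in\R^n$ to $\hat x\in\mathbb L^n$ by setting $\hat x_i=(0,x_i)$ if $x_i\ge x_1$, and $\hat x_i=(1,x_i)$ otherwise. Then $\hat x_1\le\hat x_i<T\hat x_1$. For each of the $(n-1)!$ permutations $\sigma$ with $\sigma(1)=1$, let
\[
C_\sigma=\{x:\ \hat x_{\sigma(1)}\le\hat x_{\sigma(2)}\le\dots\le\hat x_{\sigma(n)}\}.
\]
These Borel sets cover $\R^n$.

\begin{lemma}\label{chain}
Let $\Gamma\subset\{c<\infty\}$ be $c$-monotone, and let $x,y\in\Gamma\cap C_\sigma$. Then either $\hat x_i\le\hat y_i$ for all $i$, or $\hat y_i\le\hat x_i$ for all $i$.
\end{lemma}

\begin{proof}
Exchange the coordinates of $x$ and $y$ for which $\hat x_i>\hat y_i$. The resulting points are the projections to $\R^n$ of the coordinatewise minimum and maximum of $\hat x$ and $\hat y$.

Consider the contribution to $c(x)+c(y)$ of a pair $i,j$, where $i$ comes before $j$ in the order $\sigma$. It is unchanged unless $\hat x$ and $\hat y$ are strictly ordered in opposite ways at $i$ and at $j$. In that case, up to interchanging $x$ and $y$,
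\[
\hat x_i<\hat y_i\le\hat y_j<\hat x_j\le T\hat x_i .
\]
The contribution changes from $W(\hat x_i,\hat x_j)+W(\hat y_i,\hat y_j)$ to $W(\hat x_i,\hat y_j)+W(\hat y_i,\hat x_j)$, which is strictly smaller by Lemma \ref{four}. By monotonicity there is no such pair.
\end{proof}

\begin{proof}[Proof of Theorem \ref{coulomb}, assertion 1]
A splitting set is $c$-monotone and contained in $\{c<\infty\}$. There
\[
D_1c(x)=\sum_{j\in\I}\frac{\operatorname{sgn}(x_j-x_1)}{(x_j-x_1)^2}.
\]
For fixed $x_1$, the $j$-th term is a strictly decreasing function of $\hat x_j\in(\hat x_1,T\hat x_1)$: it falls from $+\infty$ to $0$, and then from $0$ to $-\infty$. By Lemma \ref{chain}, the map $(x_1,D_1c)$ is injective on the intersection of a splitting set with each $C_\sigma$. This is the twist property.

Now take $\Gamma$ from Lemma \ref{carrier} and fix $\sigma$. Suppose that $\Gamma\cap C_\sigma$ has two distinct points $x,y$ over $t\in\R$, say with $\hat x\le\hat y$. Choose an index $j=j(t)$ and $q(t)\in\mathbb Z\times\mathbb Q$ with $\hat x_j<q(t)<\hat y_j$. If $t<t'$, Lemma \ref{chain} places the lift of every point over $t$ below the lift of every point over $t'$. So $t\mapsto(j(t),q(t))$ is injective, and there are only countably many such $t$. They form a $\mu_1$-null set, outside which $\Gamma\cap C_\sigma$ lies on one graph.
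\end{proof}

The proof of the bound on the number of graphs applies unchanged to $\sum_{i<j}w_{ij}(|x_i-x_j|)$, for continuous $w_{ij}:[0,\infty)\to[0,\infty]$ which are finite, strictly convex and strictly decreasing on $(0,\infty)$. Assertion 2 is proved in Subsection \ref{sharp}.

\section{Unique solutions on many graphs}

All our examples grow out of finite configurations. Given functions $u_i$, we call $c(x)-\sum_iu_i(x_i)$ the \emph{excess} at $x$. The \emph{grid} of a finite set $F$ is $\prod_i\pi_i(F)$.

\begin{definition}
A nonempty finite set $F\subset\{c<\infty\}$ is \emph{rigid} if:
\begin{enumerate}
\item[(R1)] there are $u_i:\pi_i(F)\to\R$ whose excess is zero on $F$ and positive on the rest of the grid;
\item[(R2)] $\pi_i$ is injective on $F$ for each $i\in\I$;
\item[(R3)] $D_1c(a)=D_1c(a')$ whenever $a,a'\in F$ and $a_1=a_1'$.
\end{enumerate}
\end{definition}

Singletons are rigid. By (R2), so is every nonempty subset of a rigid set.

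\subsection{Costs with a strict branching direction}\label{many}

Let $c\in\mathcal U$. Strict branching directions persist at nearby points, so there is a product of open coordinate balls $\Omega=\prod_i\Omega_i\subset K$ with such a direction at each of its points. We work in these coordinates, with the norm $\|x\|=\max_i|x_i|$.

\begin{lemma}\label{double}
Let $F\subset\Omega$ be rigid. For each $a\in F$ one can choose $a'\in\Omega$, arbitrarily close to $a$ and with $a_1'=a_1$, so that $F\cup\{a':a\in F\}$ is a rigid set with $2|F|$ points.
\end{lemma}

\begin{proof}
Fix $a\in F$ and a strict branching direction $v$ at $a$. Since $D_{12}c(a)$ is invertible, the set $\{x:x_1=a_1,\ D_1c(x)=D_1c(a)\}$ is a $C^1$ manifold near $a$, with tangent space $\{0\}\times\ker L$. So it contains points $a'=a+h$ with $h=\eps(0,v)+o(\eps)$ as $\eps\to0$. Make this choice for every $a\in F$. The enlarged set satisfies (R3). It satisfies (R2) for small $\eps>0$, because all $v_i\ne0$.

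For $i\in\I$ define $u_i(a_i')=u_i(a_i)+\theta_i$, where
\[
\theta_i=D_ic(a)\cdot h_i+\tfrac12\sum_{j\in\I}h_i\cdot D_{ij}c(a)\,h_j
\]
and the sum includes $j=i$. By Taylor's formula, the excess at $a+h_P$ is
\[
c(a+h_P)-c(a)-\sum_{i\in P}\theta_i=-\tfrac12\eps^2Q_P(v)+o(\eps^2).
\]
Since $Q_\I=0$, we can change $\theta_2$ by $o(\eps^2)$ so that this vanishes for $P=\I$. It also vanishes for $P=\emptyset$, and it is positive for every other $P$ when $\eps$ is small.

By (R2), any other point of the new grid tends, as $\eps\to0$, to a point of the old grid outside $F$. Its excess therefore has a positive limit. This proves (R1).
\end{proof}

The next lemma adapts the local construction used in \cite{OAI} for two branches of the three-marginal Coulomb cost. As there, all potentials but one are very concave quadratics, and the last is obtained by minimization. The idea of forcing mass to split through branches with a shared component appears in \cite{GKR}.

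\begin{lemma}\label{thick}
Let $F\subset\Omega$ be rigid. There are $\delta>0$ and $C^1$ maps $G^a:B(a_1,\delta)\to\prod_{i\in\I}\Omega_i$, for $a\in F$, with the following properties. Their graphs are disjoint subsets of $\Omega$, the graph of $G^a$ contains $a$, and each component $G^a_i$ is a diffeomorphism onto its image. If $\Sigma$ is the union of the graphs, then every nonempty finite subset of $\Sigma$ is rigid, and every probability measure on $\Sigma$ is the unique optimal plan for its marginals.
\end{lemma}

\begin{proof}
For $i\ne2$ and $a\in F$, extend $u_i$ near $a_i$ by
\[
u_i(a_i+h)=u_i(a_i)+D_ic(a)\cdot h-\tfrac\Lambda2|h|^2 .
\]
This is consistent by (R2) and (R3). Put $\xi=(x_i)_{i\ne2}$ and $\Phi(x_2,\xi)=c(x)-\sum_{i\ne2}u_i(x_i)$. At $a\in F$ we have $D_\xi\Phi=0$ and $D^2_{\xi\xi}\Phi=\Lambda\,\mathrm{Id}+D^2_{\xi\xi}c(a)$, which is positive definite for large $\Lambda$. The implicit function theorem gives a $C^1$ solution $\xi^a(x_2)$ of $D_\xi\Phi=0$ through $a$, with
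\[
D\xi_i^a(a_2)=-\Lambda^{-1}D_{i2}c(a)+O(\Lambda^{-2}).
\]
Fix $\Lambda$ so large that all these matrices are invertible. Near $a$, the set $\{\xi=\xi^a(x_2)\}$ is then the graph over $x_1$ of a map $G^a$ whose components are diffeomorphisms.

Extend $u_2$ near $a_2$ by $u_2(x_2)=\Phi(x_2,\xi^a(x_2))$; this agrees with the given value at $a_2$. By strict convexity of $\Phi$ in $\xi$, the excess is nonnegative near $a$ and vanishes there exactly on the graph of $G^a$. Near the other grid points it is positive by continuity.

Choose $\rho>0$ so small that these statements hold within distance $\rho$ of the grid points. We also require, for each $i$, that the balls $B(z,\rho)$, $z\in\pi_i(F)$, be disjoint subsets of $\Omega_i$ on which $u_i$ is bounded. For $i\in\I$ let $V_i$ be their union. Then choose $\delta\le\rho$ with $G_i^a(B(a_1,\delta))\subset B(a_i,\rho)$ for all $a$ and $i$, and put $V_1=\bigcup_aB(a_1,\delta)$.

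On $V=\prod_iV_i$ the excess is nonnegative, and its zero set is $\Sigma$. Each $\pi_i$ with $i\in\I$ is injective on $\Sigma$, and $D_1c=Du_1$ on $\Sigma$. Hence finite subsets of $\Sigma$ are rigid. Finally, let $\gamma$ be concentrated on $\Sigma$. Any $\gamma'$ with the same marginals is concentrated on $V$, and $I_c(\gamma')-I_c(\gamma)$ is the integral of the excess against $\gamma'$. So $\gamma$ is optimal, and every optimal $\gamma'$ is concentrated on $\Sigma$. As $\pi_2$ is injective there, $\gamma'=\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, assertion 2]
(a) Start from a singleton, apply Lemma \ref{double} repeatedly, and pass to a subset. This gives a rigid set $F$ of $m$ points with a common first coordinate. Apply Lemma \ref{thick}, let $\mu_1$ be normalized Lebesgue measure on the common domain of the $G^a$, and take $\gamma=\frac1m\sum_{a\in F}(\mathrm{Id}\times G^a)_\#\mu_1$. Its marginals are absolutely continuous because the $G^a_i$ are diffeomorphisms.

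(b) \emph{Step 1: construction.} Fix unit vectors $e_k\in\R^d$ such that every tail of the sequence is dense in the unit sphere. We define rigid sets $F_k\subset\Omega$ with $4^k$ points, starting from a singleton $F_0=\{a^0\}$.

Given $F_k$, let $g_k\in(0,1]$ be a lower bound for the excess at the grid points outside $F_k$. Choose $r_k>0$, with $r_k\le r_{k-1}/2$ if $k\ge1$, such that for each $i$ the closed balls $\bar B(z,r_k)$, $z\in\pi_i(F_k)$, are disjoint subsets of $\Omega_i$, and
\begin{equation}\label{osc}
|c(x)-c(y)|\le2^{-k}g_k\quad\text{if $y$ is in the grid of $F_k$ and }\|x-y\|\le r_k .
\end{equation}
Apply Lemma \ref{double} to $F_k$, and Lemma \ref{thick} to the resulting set. Give each $a\in F_k$ four children, indexed by $(\omega_{k+1},\beta_{k+1})\in\{0,1\}^2$. The child lies on the graph through $a$ if $\omega_{k+1}=0$, and on the graph through $a'$ otherwise. Its first coordinate is $a_1+\beta_{k+1}\delta_{k+1}e_{k+1}$. Taking $a'$ close to $a$, and then $\delta_{k+1}>0$ small, we ensure that each child is within $r_k/2$ of its parent. The children form a rigid set $F_{k+1}$.

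A pair $(\omega,\beta)$ of infinite binary sequences determines a line of descendants. This converges to a point $\Psi(\omega,\beta)$ which is within $r_k$ of its ancestor in $F_k$, for every $k$. The map $\Psi$ is continuous and injective, and
\begin{equation}\label{first}
\pi_1\Psi(\omega,\beta)=a_1^0+\sum_{k\ge1}\beta_k\delta_ke_k .
\end{equation}
Let $\mathbb P$ be the law of independent fair bits, and put $\gamma=\Psi_\#\mathbb P$.

\emph{Step 2: $\gamma$ charges no graph, and its first marginal is regular.} Let $A$ be a Borel set with $\mathbb P(A)>0$, and let $\phi_k$ flip the bit $\omega_k$. Approximating $A$ by sets which depend on finitely many bits shows that $\mathbb P(A\triangle\phi_kA)\to0$. So for all large $k$, the set $A$ contains two points which differ only in $\omega_k$. The same holds for $\beta_k$.

By \eqref{first}, a Borel set of positive $\gamma$-measure thus contains two distinct points with the same first coordinate, and is not a graph. Similarly, a Borel set of positive $\mu_1$-measure has secants in the direction $e_k$ for all large $k$. But a Lipschitz hypersurface is covered, in our chart, by countably many Borel sets whose secant directions each avoid a nonempty open subset of the sphere. Hence $\mu_1$ is regular.

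\emph{Step 3: optimality and uniqueness.} Let $\gamma'$ be an optimal plan for the marginals of $\gamma$. Let $R_k$ send each coordinate $x_i$ to the centre of the ball $\bar B(z,r_k)$, $z\in\pi_i(F_k)$, which contains it. This map is defined almost everywhere for both plans. The measure $\gamma_k=(R_k)_\#\gamma$ is uniform on $F_k$, and $\gamma_k'=(R_k)_\#\gamma'$ has the same marginals. By (R1) and \eqref{osc},
\[
g_k\,\gamma_k'(X\setminus F_k)\le I_c(\gamma_k')-I_c(\gamma_k)\le I_c(\gamma')-I_c(\gamma)+2^{1-k}g_k\le2^{1-k}g_k .
\]
By (R2), $\gamma_k'(\{a\})\le\gamma_k'(\{x_2=a_2\})=\gamma_k(\{a\})$ for each $a\in F_k$. So the total variation of $\gamma_k'-\gamma_k$ is at most $2^{2-k}$. Since $r_k\to0$, we have $\gamma_k\to\gamma$ and $\gamma_k'\to\gamma'$ weakly. Therefore $\gamma'=\gamma$.
\end{proof}

\subsection{Sharpness for the Coulomb cost}\label{sharp}

The Coulomb cost on the line has no branching direction, so Lemma \ref{double} is not available. We use its symmetry instead. Starting from one configuration of identical particles, we make them distinguishable one at a time, on smaller and smaller scales.

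\begin{lemma}\label{labels}
For the Coulomb cost on $\R^n$ there is a rigid set of $(n-1)!$ points in $\{x_1=0\}$.
\end{lemma}

\begin{proof}
Put $N=n-1$. For $y\in(0,\infty)^N$ let $E(y)=c(0,y)$ and $f(y)=\sum_ly_l^{-2}$. Both are symmetric, and $f(y)=D_1c(0,y)$ where $E$ is finite. Let
\[
O=\{y:\ y_1>0,\ y_{l+1}>2y_l\text{ for }l<N\}.
\]
For $b\in O$ and $k\ne l$, set
\[
\eta_l^k=-b_k^3\,\partial_k\partial_lE(b)=2\Big(\frac{b_k}{|b_k-b_l|}\Big)^3 .
\]
For fixed $l$ these numbers are distinct. Indeed, the ratio in brackets is less than $1$ and increasing in $k$ for $k<l$, while it is greater than $1$ and decreasing in $k$ for $k>l$.

For $0\le r\le N$, a \emph{system of order $r$} consists of the following data.
\begin{itemize}
\item A set $\mathcal B\subset O$ of $N!/(N-r)!$ points on which $f$ is constant. The $N|\mathcal B|$ coordinates of these points, called \emph{sites}, are all distinct.
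\item Labels from $\{2,\dots,r+1\}$ on some of the sites. Each $b\in\mathcal B$ has exactly one site with each label, and $N-r$ unlabelled sites.
\item A real function $u$ on the sites, with the following property. Call an $N$-tuple $z$ of sites a \emph{selection} if each label occurs in it exactly once. Then the excess $E(z)-\sum_lu(z_l)$ of a selection is zero if $z$ is a reordering of a point of $\mathcal B$, and is positive (possibly infinite) otherwise.
\end{itemize}
One point $b\in O$, with any $u$ such that $\sum_lu(b_l)=E(b)$, is a system of order $0$, since a repeated site makes $E$ infinite. Given a system of order $r<N$, we construct one of order $r+1$.

Let $\eps>0$ be small. For each $b\in\mathcal B$ and each $k$ such that $b_k$ is unlabelled, define a point $b^k$ by
\[
b_l^k=b_l+\eps^2\eta_l^k\quad(l\ne k),\qquad f(b^k)=f(b)-2\eps .
\]
The last equation determines $b_k^k=b_k+\eps b_k^3+O(\eps^2)$. The points $b^k$ form the new set $\mathcal B$. For small $\eps$ they lie in $O$ and all their coordinates are distinct. Their number is $N!/(N-r-1)!$, and $f$ is constant on them.

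We call $b_l$ the parent of $b_l^k$. The site $b_k^k$ receives the label $r+2$, and each other site inherits the label of its parent, if there is one. Put
\[
u(b_l^k)=u(b_l)+\eps^2\eta_l^k\,\partial_lE(b)-\tfrac12\eps^3(\eta_l^k)^2\qquad(l\ne k),
\]
and choose $u(b_k^k)$ so that $b^k$ has excess zero. As $\eps\to0$, each new site and its value of $u$ converge to those of its parent.

Let $z$ be a new selection. Its parents form an old selection. If that one has positive excess, then so does $z$ for small $\eps$. Otherwise, after reordering, $z_l=b_l^{\kappa(l)}$ for some old point $b$ and some indices $\kappa(l)$. The label $r+2$ occurs once in $z$, so there is exactly one $k$ with $\kappa(k)=k$. Thus
\[
z_k=b_k^k,\qquad z_l-b_l^k=\eps^2\big(\eta_l^{\kappa(l)}-\eta_l^k\big)\quad(l\ne k).
\]
On the segment from $b^k$ to $z$ we have $\partial_lE=\partial_lE(b)-\eps\eta_l^k+O(\eps^2)$ for $l\ne k$. Since $b^k$ has excess zero, the excess of $z$ equals
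\begin{multline*}
\eps^3\sum_{l\ne k}\Big[-\eta_l^k\big(\eta_l^{\kappa(l)}-\eta_l^k\big)+\tfrac12\big(\eta_l^{\kappa(l)}\big)^2-\tfrac12\big(\eta_l^k\big)^2\Big]+O(\eps^4)\\
=\frac{\eps^3}2\sum_{l\ne k}\big(\eta_l^{\kappa(l)}-\eta_l^k\big)^2+O(\eps^4).
\end{multline*}
For small $\eps$ this is positive unless $\kappa\equiv k$, that is, unless $z=b^k$. There are finitely many selections, so one $\eps$ serves for all of them. This completes the induction.

In a system of order $N$ every site is labelled. To each $b\in\mathcal B$ associate $a=(0,a_2,\dots,a_n)$, where $a_i$ is the site of $b$ with label $i$. These $N!$ points form a set $F$ satisfying (R2) and (R3). The points of its grid correspond to selections, so (R1) holds with $u_1=0$ and $u_i=u$ for $i\in\I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{coulomb}, assertion 2]
Take $F$ from Lemma \ref{labels}. For $a\in F$ and $|s|\le\rho$, extend the potentials by $u_i(a_i+s)=u_i(a_i)+s\,D_ic(a)$. For small $\rho$ this is consistent, by (R2) and (R3). Reducing $\rho$, we may assume that the excess is positive on the cubes $\|x-y\|\le\rho$ about grid points $y\notin F$, and that no two coordinates coincide on the cubes about points of $F$.

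On the cube about $a\in F$ the excess is $c(x)-c(a)-Dc(a)\cdot(x-a)$. Each term $|x_i-x_j|^{-1}$ is a strictly convex function of $x_i-x_j$ there. So the excess is nonnegative, and vanishes exactly when $x_i-x_j=a_i-a_j$ for all $i,j$. Its zero set in the union of all the cubes is therefore
\[
\Sigma=\{a+t(1,\dots,1):\ a\in F,\ |t|\le\rho\},
\]
on which $\pi_2$ is injective. As at the end of the proof of Lemma \ref{thick}, every probability measure on $\Sigma$ is the unique optimal plan for its marginals.

Since $c$ is homogeneous, we may dilate the construction and assume that $\spt\mu_1\subset[-\rho,\rho]$. The plan
\[
\gamma=\frac1{(n-1)!}\sum_{a\in F}\big(t\mapsto a+t(1,\dots,1)\big)_\#\mu_1
\]
has the required properties.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ca} G. Carlier, On a class of multidimensional optimal transportation problems, \emph{J. Convex Anal.} 10 (2003), 517--529.
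\bibitem{CD} T. Champion and L. De Pascale, On the twist condition and $c$-monotone transport plans, \emph{Discrete Contin. Dyn. Syst.} 34 (2014), 1339--1353.
\bibitem{CDD} M. Colombo, L. De Pascale and S. Di Marino, Multimarginal optimal transport maps for one-dimensional repulsive costs, \emph{Canad. J. Math.} 67 (2015), 350--368.
\bibitem{DSS} J. Delon, J. Salomon and A. Sobolevski, Fast transport optimization for Monge costs on the circle, \emph{SIAM J. Appl. Math.} 70 (2010), 2239--2258.
\bibitem{GKR} A. Gerolin, A. Kausamo and T. Rajala, Non-existence of optimal transport maps for the multi-marginal repulsive harmonic cost, \emph{SIAM J. Math. Anal.} 51 (2019); arXiv:1805.00417.
\bibitem{Kec} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.
\bibitem{Ke} H. G. Kellerer, Duality theorems for marginal problems, \emph{Z. Wahrsch. Verw. Gebiete} 67 (1984), 399--432.
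\bibitem{KP} Y.-H. Kim and B. Pass, A general condition for Monge solutions in the multi-marginal optimal transport problem, \emph{SIAM J. Math. Anal.} 46 (2014); arXiv:1307.6293.
\bibitem{Mo1} A. Moameni, A characterization for solutions of the Monge--Kantorovich mass transport problem, \emph{Math. Ann.} 365 (2016); arXiv:1403.3103.
\bibitem{Mo2} A. Moameni, Multi-marginal Monge--Kantorovich transport problems: a characterization of solutions, \emph{C. R. Math. Acad. Sci. Paris} 352 (2014); arXiv:1403.3389.
\bibitem{MP} A. Moameni and B. Pass, Solutions to multi-marginal optimal transport problems concentrated on several graphs, \emph{ESAIM Control Optim. Calc. Var.} 23 (2017); arXiv:1507.05923.
\bibitem{OAI} OpenAI, A counterexample to the Monge ansatz for the three-marginal Coulomb cost, preprint, September 2026, github.com/openai/math.
\bibitem{P1} B. Pass, On the local structure of optimal measures in the multi-marginal optimal transportation problem, \emph{Calc. Var. Partial Differential Equations} 43 (2012), 529--536.
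\bibitem{P2} B. Pass, Remarks on the semi-classical Hohenberg--Kohn functional, \emph{Nonlinearity} 26 (2013), 2731--2744.
\bibitem{PV} B. Pass and A. Vargas-Jim\'enez, Monge solutions and uniqueness in multi-marginal optimal transport: weaker conditions on the cost, stronger conditions on the marginals, arXiv:2202.06783.
\end{thebibliography}
\end{document}
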